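\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bfseries Theorem}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{definition}{\bfseries Definition}

\def\Z{\mathbb{Z}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\G{\mathcal{G}}
\def\V{\mathcal{V}}
\def\E{\mathcal{E}}
\def\C{\mathcal{C}}
\def\H{\mathcal{H}}
\def\K{\mathcal{K}}
\def\T{\mathcal{T}}

\title{The Number of Secret Bits Needed for\\ Private Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masking protocols for exact average consensus among $n$ agents send about $\log n$ secret bits over each link they use, even when the inputs are single bits. We ask whether this is necessary. For integer inputs in a fixed range, and perfect privacy against any $t$ passive agents with $1\le t\le n-2$, we show that the least total number of secret bits, over all networks and all interactive protocols, is
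\[
\Theta\Big(nt\,\log\frac{2n}{n-t}\Big).
\]
Public discussion is free in this count, and is not needed when $t\ge\log n$. In particular, on a complete network a constant number of secret bits per link gives perfect privacy against $99\%$ of the agents. The protocol is obtained by an existence proof that uses H\"ormander's $L^2$ estimate. We also show that, for inputs in $\{0,\dots,q-1\}$ on any $2$-connected network, privacy against every coalition that is not a vertex cut requires $(n-1)(q-1)+1$ possible transcripts on each link, and that this number suffices.
\end{abstract}

\section{\bfseries Introduction}

In distributed average consensus, $n$ agents compute the average of their inputs by talking to their neighbors. The computation is private if a coalition of passive agents, who follow the protocol but pool what they see, learns only what follows from its own inputs and the average.

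Gupta, Katz and Chopra~\cite{GKC} gave a two-phase protocol for inputs in $\{0,\dots,q-1\}$. Neighbors first exchange uniform residues modulo some $p>n(q-1)$ over private links, and use them to mask their inputs. The masked inputs are then added up in public. The protocol is perfectly private against every coalition that is not a vertex cut. Secrecy is needed only in the first phase, where each link carries $\Theta(\log nq)$ bits.

The modulus grows with $n$ so that the sum does not wrap around. But the masks protect individual inputs, whose range does not grow. \emph{Must the secret messages be as long as the modulus?} We show that the answer is governed by the fraction of honest agents. For fixed $q$ and a suitable network, $O(\log\frac{2n}{n-t})$ bits per link suffice against $t$ colluding agents, and no protocol does better.

\subsection{\bfseries Prior Work}

{\bf Additive masking} goes back at least to Benaloh~\cite{Ben}, and was applied to statistics on complete networks by Abbe et al.~\cite{AKL}. Chor and Kushilevitz~\cite{CK} showed that $t$-private modular addition takes $\Theta(nt)$ messages. For an integer sum of bounded inputs, this work and~\cite{GKC} give $\Omega(nt)$ and $O(nt\log n)$ bits. To our knowledge these were the best bounds for $t\ge n/2$. We improve the upper bound when $n-t=n^{1-o(1)}$ and the lower bound when $n-t=o(n)$, so that the two meet for every $t$.

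{\bf Secure multi-party computation}~\cite{BGW} can evaluate a binary adder without a large modulus, but it needs an honest majority. We use it when $t=O(\log^2 n)$. The main contribution of this paper lies in the range $t\ge n/2$, where that tool is unavailable.

{\bf Amortized bounds} concern many sums computed together, as in the packed sharing of Franklin and Yung~\cite{FY}. Sun~\cite{Sun} recently showed that interactive summation of long vectors over a finite field costs exactly $n(n-1)/(n-t)$ symbols per coordinate. Yi et al.~\cite{YZWT} found the same rate for key distribution in a two-phase model with a server. These rates do not determine the cost of one integer sum. For one such sum, Data, Prabhakaran and Prabhakaran~\cite{DPP} proved link-by-link lower bounds with three parties.

{\bf Short shares with a weighted-sum decoder} are implicit in work of Sherstov~\cite{She}. He constructed distributions on $\{0,1\}^N$, one for each value of a weighted sum modulo $p$, whose marginals agree on any $cN$ coordinates, for some constant $c>0$. Such distributions form a secret sharing scheme~\cite{BIVW}. This is the closest predecessor of our Lemma~\ref{lem:shares}, which raises the threshold to $(1-\varepsilon)N$ with an alphabet of size polynomial in $1/\varepsilon$. Our proof is different. It uses the method of H\"ormander~\cite{Hor} and Bombieri~\cite{Bom}, in which a singular weight forces a holomorphic function to vanish.

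{\bf Lower bounds on share alphabets} for threshold and ramp schemes were proved by Bogdanov, Guo and Komargodski~\cite{BGK}. In our setting reconstruction may use every share, and we need instead a version for distributions of the Plotkin bound of coding theory~\cite{Plo}.

\subsection{\bfseries Summary of Our Contributions}

\begin{enumerate}
\item We give a first phase with short messages (Theorem~\ref{thm:prot}). It keeps the single round and the mask formula of~\cite{GKC}. The random values are no longer uniform or independent, but privacy is still perfect.
\item We prove a lower bound for all interactive protocols (Theorem~\ref{thm:lower}). For fixed $q$, the upper and lower bounds determine the total cost and the cost per link up to constant factors, for all $1\le t\le n-2$ (Theorem~\ref{thm:main}).
\item For privacy against all coalitions that are not vertex cuts, we find the exact cost of every link of every $2$-connected network (Theorem~\ref{thm:exact}).
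\end{enumerate}

The protocol of Theorem~\ref{thm:prot} uses a specific network. Its constants are large, and we do not give an efficient sampler for its random values.

\section{\bfseries Notation and Preliminaries}

We write $\Z_p=\{0,\dots,p-1\}$ and $\omega=e^{2\pi\sqrt{-1}/p}$. A random element $U$ of $\Z_p$ is uniform if and only if $\EE[\omega^{uU}]=0$ for all $u\ne0$ in $\Z_p$. The symbols $\log$ and $\ln$ denote logarithms to the bases $2$ and $e$.

The network is a simple undirected graph $\G=\{\V,\E\}$ with $\V=\{1,\dots,n\}$ and $n\ge3$. A set $\C\subset\V$ is a \emph{vertex cut} if deleting it leaves a disconnected graph. A connected graph is \emph{$2$-connected} if no single vertex is a cut.

\subsection{\bfseries Problem Formulation}

Agent $i$ holds $s_i\in\Z_q$, where $q\ge2$, and has private randomness independent of that of the other agents. A protocol runs for finitely many synchronous rounds, with messages from finite alphabets. Messages travel over the links of $\G$, which are private, or over a public channel that everyone reads. We consider only \emph{exact} protocols: with probability one, every agent outputs the integer $\sum_i s_i$, or equivalently the average.

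For a coalition $\C$, possibly empty, let $\H=\V\setminus\C$. The \emph{view} of $\C$ consists of its inputs, its randomness, the transcripts of its links and the public transcript. We use the privacy notion of~\cite{GKC}.

\begin{definition}
A protocol is \emph{$\C$-private} if the distribution of the view of $\C$ depends on $s$ only through $s_\C$ and $\sum_{i\in\H}s_i$. It is \emph{$t$-private} if it is $\C$-private whenever $|\C|\le t$.
\end{definition}

\begin{definition}
Let $\T_e$ be the set of transcripts of link $e$ that have positive probability for some input. The \emph{cost} of $e$ is $\log|\T_e|$. Over all networks on $n$ agents and all $t$-private protocols, $B_q(n,t)$ is the least total cost of the links, and $L_q(n,t)$ is the least cost of the most expensive link.
\end{definition}

A link that carries $b$ bits on a fixed schedule costs at most $b$. We treat a missing link as one with a single possible transcript.

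\section{\bfseries Privacy Protocol}
\label{sec:prot}

Following~\cite{GKC}, agent $i$ chooses values $r_{ij}\in\Z_p$ independently of the inputs and communicates $r_{ij}$ to its neighbor $j$. Put $r_{ij}=0$ for non-neighbors. The mask and the effective input of agent $i$ are
\begin{equation}\label{eq:mask}
a_i=\sum_{j\ne i}(r_{ji}-r_{ij})\bmod p,\qquad \tilde s_i=(s_i+a_i)\bmod p .
\end{equation}
In the second phase the agents compute $\sum_i\tilde s_i\bmod p$ by any method. For privacy we assume that this phase reveals all of $\tilde s$.

We take $p=2^m$ with $m=\lceil\log(n(q-1)+1)\rceil$, and change how the $r_{ij}$ are chosen. The main ingredient is a family of short correlated shares.

\begin{lemma}\label{lem:shares}
There is an absolute integer constant $c_0$ with the following property. Let $m\ge1$, $p=2^m$, $1\le d\le N$ and $\gamma=\lceil N/d\rceil$, and suppose that $d\ge8\gamma m$. Put $k=c_0\gamma^6$. Then there are weights $z_1,\dots,z_N\in\Z_p$ and a distribution $\mu$ on $\{0,\dots,k\}^N$ such that, for $\sigma\sim\mu$ and every set $A$ of at least $d$ coordinates, the sum
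\[
\sum_{j\in A}z_j\sigma_j \bmod p
\]
is exactly uniform conditioned on $(\sigma_j)_{j\notin A}$.
\end{lemma}

The alphabet does not depend on $p$. The proof, in Appendix~\ref{app:shares}, treats $\mu$ as a polynomial with positive coefficients that must vanish on certain affine subspaces. The polynomial $\prod_j(1+X_j)^k$ is already very small on them. We correct it so that it vanishes there, and keep the correction small enough that all coefficients stay positive.

Fix a \emph{committee} $\K=\{1,\dots,N\}$ with $t<N\le n$. Put $h=N-t$, and assume that
\begin{equation}\label{eq:cond}
h\ge7m\sqrt N .
\end{equation}
The network consists of all pairs with at least one end in $\K$. The second ingredient is a labeling of the pairs inside $\K$.

\begin{lemma}\label{lem:labels}
Under \eqref{eq:cond}, the pairs in $\K$ can be given labels $\lambda_{ij}\in\{0,\dots,m-1\}$ so that every label occurs between any two disjoint sets of sizes at least $h/(2m)$ and $h/4$.
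\end{lemma}

Lemma~\ref{lem:labels} is proved in Appendix~\ref{app:prot}. We apply Lemma~\ref{lem:shares} with $d=\lceil h/2\rceil$. This is allowed because $\gamma\le3N/h$, and \eqref{eq:cond} gives $24Nm/h\le h/2$. The weights, the labels and $\mu$ are fixed in advance and known to all.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
The \textbf{first phase} consists of one round.
\begin{enumerate}
\item Every agent $i\in\V$ draws $(\sigma_{ij})_{j\in\K}\sim\mu$ and sends $\sigma_{ij}$ to each $j\in\K\setminus\{i\}$.
\item For every $i<j$ in $\K$, agent $i$ draws an independent uniform bit $\beta_{ij}$ and sends it to $j$.
\item Every agent evaluates \eqref{eq:mask} with
\[
r_{ij}=z_j\sigma_{ij}+2^{\,m-1-\lambda_{ij}}\beta_{ij}\bmod p ,
\]
where a term is zero if the corresponding message does not exist.
\end{enumerate}
\end{minipage}}
\medskip

\noindent{\bf Correctness:} The masks add up to $0$ modulo $p$, and $\sum_is_i<p$. Hence $\sum_i\tilde s_i\bmod p$ is the integer sum of the inputs.

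\subsection{\bfseries Privacy Guarantee}

Let $Y_\C$ denote the randomness of $\C$ together with the messages it receives in the first phase. The following criterion holds for any modulus and any scheme of the form \eqref{eq:mask}.

\begin{lemma}\label{lem:fourier}
Suppose that $\EE\big[\omega^{\sum_{i\in\H}c_ia_i}\mid Y_\C\big]=0$ for every nonconstant $c\in\Z_p^{\H}$. Then the distribution of $(s_\C,Y_\C,\tilde s)$ depends only on $s_\C$ and $\sum_{i\in\H}s_i$.
\end{lemma}

The two kinds of messages share the task of making these expectations vanish. The bits $\beta_{ij}$ handle every $c$ except those that are constant on a large part of the honest committee. The shares $\sigma_{ij}$ handle the rest. The formal proofs of Lemma~\ref{lem:fourier} and of the next theorem are in Appendix~\ref{app:prot}.

\begin{theorem}\label{thm:prot}
Under \eqref{eq:cond}, the protocol above is $t$-private. Its first phase uses at most $nN$ links and sends $O(\log(2N/h))$ bits over each of them. The implied constant is absolute.
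\end{theorem}

\section{\bfseries Illustration}

To see why the bits need help from the shares, take $p=4$. A pair with label $0$ adds $\pm2\beta$ to the masks of its ends, and a pair with label $1$ adds $\pm\beta$. If both ends are honest, a pair of the first kind makes the expectation in Lemma~\ref{lem:fourier} vanish when $c_j-c_i$ is odd. A pair of the second kind does so when $c_j-c_i\equiv2\pmod 4$.

Now let the coalition contain all partners of agent $i$ in pairs with label $0$. Let $c$ be $1$ at $i$ and $0$ elsewhere. Each remaining bit at $i$ contributes a factor $(1+\omega^{\pm1})/2\ne0$, so these bits alone leave the mask of $i$ slightly biased. For general $m$, some label occurs on at most a $1/m$ fraction of the pairs at $i$, so a small coalition can mount this attack. Lemma~\ref{lem:shares} removes the bias exactly, whichever $t$ agents collude.

\section{\bfseries Optimality}

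The lower bounds in this section allow any number of rounds and any amount of public discussion.

\begin{theorem}\label{thm:lower}
Every $t$-private protocol with $1\le t\le n-2$, on any network, has the following properties.
\begin{enumerate}
\item[(a)] Every agent has at least $t+1$ links $e$ with $|\T_e|\ge2$.
\item[(b)] If $t\ge n/2$, then for every agent $i$ and every set $J$ of $\lceil n/2\rceil$ other agents,
\[
\sum_{j\in J}\frac1{|\T_{\{i,j\}}|}\le n-t-1 .
\]
\end{enumerate}
\end{theorem}

Part (a) is the familiar degree bound (cf.~\cite{CK}). For part (b), the transcripts crossing the boundary of $J$ determine the sum of the inputs in $J$, which has more than $n/2$ possible values. Yet they hide this sum as soon as any $n-t-1$ of the links from $i$ to $J$ are withheld. Small alphabets cannot do both. The proof is in Appendix~\ref{app:lower}. We obtain our main result, proved in Appendix~\ref{app:main}.

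\begin{theorem}\label{thm:main}
Fix $q\ge2$. For all $n\ge3$ and $1\le t\le n-2$,
\[
B_q(n,t)=\Theta\Big(nt\log\frac{2n}{n-t}\Big),\qquad
L_q(n,t)=\Theta\Big(\log\frac{2n}{n-t}\Big),
\]
with constants that depend only on $q$. If $t\ge\log n$, the formula for $B_q$ also holds when there is no public channel and every message is counted.
\end{theorem}

Thus the cost per link is $\Theta(1)$ when a constant fraction of the agents is honest. It is $\Theta(\log\log n)$ when $n/\log n$ agents are honest, and $\Theta(\log n)$ when at most $n^{0.99}$ are.

The guarantee of~\cite{GKC} covers coalitions that leave only two adjacent agents honest. For this guarantee we can give the exact cost.

\begin{theorem}\label{thm:exact}
Let $\G$ be $2$-connected and $q\ge2$. If a protocol on $\G$ is $\C$-private for every $\C$ that is not a vertex cut, then
\[
|\T_e|\ge(n-1)(q-1)+1\qquad\text{for every }e\in\E .
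\]
Some protocol with this guarantee attains equality on all links at once. In particular,
\[
B_q(n,n-2)=\binom n2\log\big((n-1)(q-1)+1\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:exact}, moves input repeatedly around cycles through $e$. If the transcript of $e$ ever repeated, pieces of different executions could be joined into an execution with the wrong output.

\section{\bfseries Summary}

For integer inputs in a fixed range, perfect privacy against $t\le n-2$ passive agents costs $\Theta(nt\log\frac{2n}{n-t})$ secret bits on the best network. The factor $\log n$ in additive masking can therefore be removed entirely when a constant fraction of the agents is honest, even if that fraction is a minority. It is needed on every link of a $2$-connected network if all coalitions that are not vertex cuts must be tolerated. We leave open an efficient construction of the shares, and the optimal dependence on $q$ for general $t$.

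\appendix

\subsection{\bfseries Proof of Lemma \ref{lem:shares}}
\label{app:shares}

Recall that sums, positive multiples and finite maxima of plurisubharmonic functions are plurisubharmonic, and that the property is local. A sum of subharmonic functions of the individual coordinates is plurisubharmonic. Integrals below are with respect to Lebesgue measure.

We use the following case of H\"ormander's theorem~\cite{Hor}. It is the version with singular weights in~\cite[Ch.~5]{Dem}, applied to $(N,1)$-forms on $\CC^N$ with the product Fubini--Study metric.

\medskip
\noindent\fbox{\begin{minipage}{0.96\textwidth}
Suppose that $\Phi-\sum_j\ln(1+|X_j|^2)$ is plurisubharmonic on $\CC^N$ and not identically $-\infty$. Let $g=\sum_jg_j\,d\bar X_j$ be smooth and $\bar\partial$-closed, with
\[
I=\int\sum_j(1+|X_j|^2)^2|g_j|^2e^{-\Phi}<\infty .
\]
Then there is $\xi\in L^2_{\rm loc}$ with $\bar\partial\xi=g$ and $\int|\xi|^2e^{-\Phi}\le I$.
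\end{minipage}}
\medskip

Put $D=\lfloor d/(8\gamma)\rfloor$ and $\delta=2^{-9}\gamma^{-2}$. The hypotheses give $d\ge8$, $D\ge m$ and $D\ge d/(16\gamma)\ge32\delta N$.

\medskip\noindent\emph{Step 1: the weights $z_j$.}
Choose the $z_j$ independently and uniformly among the odd residues, and put $\zeta_{ju}=\omega^{uz_j}$. For $u\ne0$, the number $\zeta_{ju}$ is a uniform primitive $2^l$-th root of unity for some $l\ge1$. Its argument, taken in $(-\pi,\pi]$, is $2\pi o/2^l$ with $o$ odd. The inequality $|\zeta_{ju}-1|<4\delta$ forces $|o|<2^l\delta$. At most $2^{l+1}\delta$ odd integers satisfy this, and there are $2^{l-1}$ primitive roots, so it has probability at most $4\delta$.

For a fixed $u$, the probability that this happens for at least $D$ indices $j$ is at most $(4e\delta N/D)^D<2^{-m}$. By a union bound we can fix the $z_j$ so that
\begin{equation}\label{eq:sep}
\#\{j:|\zeta_{ju}-1|<4\delta\}<D\qquad\text{for all }u\ne0 .
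\end{equation}
For $X\in\CC^N$ let $S_u(X)=\{j:|X_j-\zeta_{ju}|<2\delta\}$. If $u\ne u'$, then \eqref{eq:sep} for $u-u'$ gives $|S_u(X)\cap S_{u'}(X)|<D$. Consequently
\begin{equation}\label{eq:list}
\#\{u:|S_u(X)|>d/2\}<4\gamma ,
\end{equation}
since the union of $4\gamma$ such sets would have more than $2\gamma d-8\gamma^2D\ge\gamma d\ge N$ elements.

\medskip\noindent\emph{Step 2: the function $\Phi$.}
For $x\in\CC$ define
\[
\theta(x)=\ln(1+|x|),\qquad
\ell(x)=\begin{cases}\ln(|x|^2/\delta^2)+1-|x|^2/\delta^2,&|x|<\delta,\\ 0,&|x|\ge\delta.\end{cases}
\]
Then $\ell\le0$, and $\ell$ is $C^1$ away from $0$. Its distributional Laplacian is a positive mass at $0$ minus $4\delta^{-2}$ times the indicator of $\{|x|<\delta\}$. With $\rho=|x|$ we have
\[
\Delta\theta=\frac1{\rho(1+\rho)^2},\qquad
\Delta\ln(1+|x|^2)=\frac4{(1+\rho^2)^2}\le4\Delta\theta .
\]
In particular $\Delta\theta\ge1/18$ for $\rho\le2$. So $2\ell(x-\zeta)+144\delta^{-2}\theta(x)$ is subharmonic when $|\zeta|=1$, and so is $4\theta(x)-\ln(1+|x|^2)$. For $u\neq0$ put
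\[
\varphi_u(X)=2\max_{|S|=N-\lfloor d/2\rfloor}\ \sum_{j\in S}\ell(X_j-\zeta_{ju}),
\]
and let
\[
\Psi(X)=\sum_j\theta(X_j),\qquad \Phi=\sum_{u\ne0}\varphi_u+(2k+3)\Psi .
\]
Each $\varphi_u$ is nonpositive. Each $\varphi_u+144\delta^{-2}\Psi$ is plurisubharmonic, being a maximum of such functions.

If $\varphi_u(X)\ne0$, then $|X_j-\zeta_{ju}|<\delta$ for more than $d/2$ indices $j$. By \eqref{eq:list}, on any polydisc of radius $\delta$, fewer than $4\gamma$ of the $\varphi_u$ fail to vanish identically. Hence $\Phi$ satisfies the hypothesis of H\"ormander's theorem provided that
\[
2k+3\ge576\gamma\delta^{-2}+4 .
\]
This holds for $k=c_0\gamma^6$ when $c_0$ is large. The local bound \eqref{eq:list} is what makes $k$ independent of $p$.

\medskip\noindent\emph{Step 3: cutting off a product.}
Let $W_0=\prod_j(1+X_j)^k$ and $\Gamma=\{\zeta:|\zeta|=1,\ |\zeta-1|\ge4\delta\}$. Choose a smooth $b:\CC\to[0,1]$ that equals $1$ within distance $\delta$ of $\Gamma$, vanishes beyond distance $3\delta/2$, and has $|\partial b/\partial\bar x|\le2/\delta$. Choose a smooth $\kappa:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,d/8]$, vanishes on $[d/4,\infty)$, and has $|\kappa'|\le2$. Put
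\[
\chi(X)=\kappa\Big(\sum_jb(X_j)\Big).
\]
If $\varphi_u(X)\ne0$, then by \eqref{eq:sep} we have $b(X_j)=1$ for more than $d/2-D>d/4$ indices. Therefore
\begin{equation}\label{eq:chi}
\chi\text{ vanishes near every point at which some }\varphi_u\text{ is nonzero.}
\end{equation}
A point $x$ in the support of $b$ has $\rho=|x|\le2$ and $|x-\rho|\ge4\delta-3\delta/2-3\delta/2=\delta$. So
\[
\frac{|1+x|^2}{(1+\rho)^2}=1-\frac{|x-\rho|^2}{\rho(1+\rho)^2}\le1-\frac{\delta^2}{18}.
\]
Wherever $1-\chi$ or $\bar\partial\chi$ is nonzero, at least $d/8$ coordinates lie in the support of $b$. At such points
\begin{equation}\label{eq:small}
|W_0|^2\le\eta\,e^{2k\Psi},\qquad\text{where }\eta=\exp(-kd\delta^2/144).
\end{equation}

\medskip\noindent\emph{Step 4: the correction.}
Let $g=\bar\partial(\chi W_0)=W_0\bar\partial\chi$. Then $|g_j|\le4\delta^{-1}|W_0|$. Where $g_j\ne0$ we have $|X_j|\le2$, and also $\Phi=(2k+3)\Psi$ by \eqref{eq:chi}. Since $\int_\CC(1+|x|)^{-3}=\pi$, inequality \eqref{eq:small} gives
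\[
I\le400N\delta^{-2}\eta\,\pi^N .
\]
Let $\xi$ be the solution given by H\"ormander's theorem. Then $W=\chi W_0-\xi$ satisfies $\bar\partial W=0$, so it is entire after a change on a null set.

Fix $u\ne0$, a set $A$ of $d$ indices, and a point $X^0$ with $X^0_j=\zeta_{ju}$ for all $j\in A$. We claim that $W(X^0)=0$. Write $y=(X_j-\zeta_{ju})_{j\in A}\in\CC^d$. Every $S$ in the definition of $\varphi_u$ contains at least $d/2$ elements of $A$. Hence, for $\|y\|<\delta/2$,
\[
\varphi_u(X)\le d\ln(e\|y\|^2/\delta^2).
\]
Near $X^0$, then, $e^{-\Phi}$ is at least a positive constant times $\|y\|^{-2d}$, which is not locally integrable. By \eqref{eq:chi} we have $W=-\xi$ near $X^0$, so $|W|^2e^{-\Phi}$ is integrable there. This proves the claim.

\medskip\noindent\emph{Step 5: the coefficients.}
Write $R=W-W_0=(\chi-1)W_0-\xi=\sum_\sigma R_\sigma X^\sigma$. Since $\Phi\le(2k+3)\Psi$, inequality \eqref{eq:small} and the bound on $I$ give
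\[
\sum_\sigma|R_\sigma|^2\prod_jM_{\sigma_j}=\int|R|^2e^{-(2k+3)\Psi}\le802N\delta^{-2}\eta\,\pi^N .
\]
The equality is Parseval's identity on tori, with $M_l=2\pi\int_0^\infty\rho^{2l+1}(1+\rho)^{-2k-3}\,d\rho$. For $l>k$ this integral is infinite, so $W$ is a polynomial of degree at most $k$ in each variable. For $l\le k$ it is a beta integral, and
\[
M_l=\frac{2\pi(2l+1)}{(2k+1)(2k+2)\binom{2k}{2l}}\ge\frac{\pi}{(2k+2)^2\binom kl^2}.
\]
Here we used $\binom{2k}{2l}=\sum_{i=0}^{2l}\binom ki\binom k{2l-i}\le(2l+1)\binom kl^2$, which follows from log-concavity. Thus, for every $\sigma\in\{0,\dots,k\}^N$,
\[
\frac{|R_\sigma|^2}{\prod_j\binom k{\sigma_j}^2}\le802N\delta^{-2}(2k+2)^{2N}\eta .
\]
As $\gamma d\ge N$, we have $\ln(1/\eta)\ge c_0\gamma N/(144\cdot2^{18})$. The logarithm of the other factors on the right is $O(N\ln(c_0\gamma))$. For a large absolute constant $c_0$, the right side is therefore less than $1$. The coefficient of $X^\sigma$ in $W_0$ is $\prod_j\binom k{\sigma_j}$, so all the coefficients $W_\sigma$, $\sigma\in\{0,\dots,k\}^N$, have positive real part.

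Let $\mu(\sigma)$ be proportional to $\operatorname{Re}W_\sigma$. The polynomial $\sum_\sigma\mu(\sigma)X^\sigma$ is a multiple of $W(X)+\overline{W(\bar X)}$. Because $\bar\zeta_{ju}=\zeta_{j,-u}$, it vanishes at all the points $X^0$ of Step~4. Substituting $X_j=\zeta_{ju}$ for $j\in A$ therefore gives the zero polynomial in the other variables. Its coefficients show that
\[
\EE\big[\omega^{u\sum_{j\in A}z_j\sigma_j}\,\big|\,(\sigma_j)_{j\notin A}\big]=0\qquad\text{for all }u\ne0 .
\]
This proves the lemma for $|A|=d$. For a larger set, condition on all but $d$ of its coordinates as well. \hfill$\square$

\subsection{\bfseries Proofs of Lemmas \ref{lem:labels} and \ref{lem:fourier} and Theorem \ref{thm:prot}}
\label{app:prot}

\noindent\emph{Lemma~\ref{lem:labels}.}
Choose the labels independently and uniformly. A given label is missing between two given sets of the stated sizes with probability at most $\exp(-h^2/(8m^2))\le e^{-6N}$. There are at most $3^N$ pairs of disjoint sets and $m\le N$ labels, and $N3^Ne^{-6N}<1$. \hfill$\square$

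\medskip\noindent\emph{Lemma~\ref{lem:fourier}.}
The masks $a_\C$ are determined by $Y_\C$, and $\sum_{i\in\H}a_i=-\sum_{i\in\C}a_i$ modulo $p$. This identity fixes the conditional Fourier coefficients of $a_\H$ at constant $c$, and the others vanish by hypothesis. These are exactly the coefficients of the uniform distribution on the solutions of the identity. So, given $Y_\C$, the vector $\tilde s_\H$ is uniform among the vectors with sum $\sum_{i\in\H}s_i-\sum_{i\in\C}a_i$ modulo $p$. Finally, $Y_\C$ is independent of the inputs, and $\tilde s_\C$ is a function of $(s_\C,Y_\C)$. \hfill$\square$

\medskip\noindent\emph{Theorem~\ref{thm:prot}.}
A link carries at most $2\lceil\log(k+1)\rceil+1$ bits, where $k\le c_0(3N/h)^6$. It remains to prove privacy.

Let $|\C|\le t$ and let $c\in\Z_p^\H$ be nonconstant. Up to terms determined by $Y_\C$,
\begin{equation}\label{eq:char}
\sum_{i\in\H}c_ia_i\equiv\sum_{i,j\in\H,\ i\ne j}(c_j-c_i)r_{ij}\pmod p .
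\end{equation}
Given $Y_\C$, the vectors $\sigma_i$ for $i\in\H$ and the bits $\beta_{ij}$ for $i,j\in\H\cap\K$ are independent. The bits remain uniform, and $\sigma_i$ is conditioned only on its coordinates in $\C\cap\K$. The expectation in Lemma~\ref{lem:fourier} is thus a phase times a product of one factor for each bit and one for each vector. We show that some factor is zero.

The factor of a bit $\beta_{ij}$ with label $v$ is $\frac12\big(1+\omega^{2^{m-1-v}(c_j-c_i)}\big)$. It vanishes when $c_j-c_i\equiv2^v\pmod{2^{v+1}}$. Suppose that no such factor vanishes.

Starting from $A_0=\H\cap\K$, we construct sets $A_0\supseteq\dots\supseteq A_m$ such that $c$ is constant modulo $2^v$ on $A_v$ and $|A_v|\ge h-vh/(2m)$. Given $A_v$ with $v<m$, split it into two classes, one possibly empty, according to $c$ modulo $2^{v+1}$. No pair with label $v$ joins the classes, since its factor would vanish. The larger class has at least $h/4$ members. By Lemma~\ref{lem:labels}, the smaller has fewer than $h/(2m)$. Let $A_{v+1}$ be the larger class.

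Now $c$ takes a single value $c^*$ on $A_m$, and $|A_m|\ge\lceil h/2\rceil=d$. Choose $i\in\H$ with $u=c^*-c_i\ne0$. The factor of $\sigma_i$ is
\[
\EE\Big[\omega^{\sum_{j\in A_0}(c_j-c_i)z_j\sigma_{ij}}\,\Big|\,(\sigma_{ij})_{j\in\C\cap\K}\Big].
\]
Condition further on all coordinates of $\sigma_i$ outside $A_m$. The exponent becomes a constant plus $u\sum_{j\in A_m}z_j\sigma_{ij}$, so the expectation is zero by Lemma~\ref{lem:shares}. Lemma~\ref{lem:fourier} now gives $\C$-privacy. \hfill$\square$

\subsection{\bfseries Proof of Theorem \ref{thm:lower}}
\label{app:lower}

We may assume that the public transcript ends with the sum, since announcing it affects neither privacy nor any $\T_e$. A \emph{run} is a pair $(s,\tau)$, where $\tau$ is a full transcript that has positive probability on input $s$. The \emph{local data} of an agent are its input, the transcripts of its links and the public transcript.

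The probability of $\tau$ on input $s$ is a product over the agents. The factor of agent $i$ is the probability that it sends the messages in $\tau$ when it receives the messages in $\tau$, and this depends only on its local data. Hence we have the standard \emph{gluing property}: if the local data of each agent in $(s,\tau)$ occur in some run, then $(s,\tau)$ is a run.

\medskip\noindent\emph{Part (a).}
Suppose that agent $i$ has at most $t$ links with $|\T_e|\ge2$, and let $\C$ consist of their other ends. Choose $j\notin\C\cup\{i\}$. Take a run in which $s_i=1$ and all other inputs are $0$. By $\C$-privacy, some run with $s_j=1$ and all other inputs $0$ has the same public transcript and the same transcripts on the links of $i$. Glue agent $i$ from the first run to the other agents from the second. The result has sum $2$ and announces $1$, a contradiction.

\medskip
For part (b) we need a lemma.

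\begin{lemma}\label{lem:plotkin}
Let $\nu_1,\dots,\nu_L$ be distributions with disjoint supports on a product of sets of sizes $k_j$, $j\in J$. Let $1\le d\le|J|$. Suppose that, whichever $d$ coordinates are deleted, the $L$ distributions have the same marginal on the remaining coordinates. Then
\[
\sum_{j\in J}\Big(\frac1{k_j}-\frac1L\Big)\le d-1 .
\]
\end{lemma}

\noindent\emph{Proof.}
Use the $\ell^2$ norm for counting measure, and let $P_j$ average a function over coordinate $j$. The $P_j$ are commuting orthogonal projections. Put $f_x=\nu_x-\frac1L\sum_y\nu_y$ and $U=\sum_x\|\nu_x\|^2$.

By hypothesis, any product of $d$ distinct projections annihilates $f_x$. So $f_x$ lies in the span of the joint eigenspaces on which at most $d-1$ of them equal $1$. Hence
\begin{equation}\label{eq:up}
\sum_j\sum_x\|P_jf_x\|^2\le(d-1)\sum_x\|f_x\|^2\le(d-1)U .
\end{equation}
Fix $j$ with $k_j\le L$, and fix all coordinates except the $j$th. Let $w_x$ be the mass of $\nu_x$ on the resulting line. The supports are disjoint, so at most $k_j$ of the $w_x$ are nonzero. By Cauchy--Schwarz, the line contributes
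\[
\frac1{k_j}\Big(\sum_xw_x^2-\frac1L\Big(\sum_xw_x\Big)^2\Big)\ge\Big(\frac1{k_j}-\frac1L\Big)\sum_xw_x^2
\]
to $\sum_x\|P_jf_x\|^2$. As $\nu_x\ge0$, the number $w_x^2$ is at least the sum of $\nu_x^2$ over the line. Summing over lines gives $\sum_x\|P_jf_x\|^2\ge(1/k_j-1/L)U$. This is trivially true for $k_j>L$ as well. Now compare with \eqref{eq:up}. \hfill$\square$

\medskip\noindent\emph{Part (b).}
Put $S=\V\setminus J$, $M=|S|(q-1)$ and $d=n-t-1$. Both $S$ and $J$ have at most $t$ members, and $1\le d\le|J|$. Consider only inputs with total $M$. Their sum $x$ over $S$ can be any of $0,\dots,M$.

Let $Z$ consist of the public transcript and the transcripts of all links between $S$ and $J$. Both $S$ and $J$ see $Z$. By privacy, rearranging the inputs within either set does not change the distribution of $Z$, which therefore depends only on $x$. For $x\ne x'$ the supports are disjoint. Otherwise gluing would give a run with sum $x+M-x'$ that announces $M$.

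Let $A\subseteq J$ have size $d$, and let $x<M$. There is an input with this value of $x$ in which $s_i<q-1$ and $s_j>0$ for some $j\in A$. Moving one unit from $j$ to $i$ changes $x$ to $x+1$. The coalition $\V\setminus(A\cup\{i\})$ has size $t$ and sees all of $Z$ except the links from $i$ to $A$. So, once these links are deleted, $Z$ has the same distribution for all $x$.

In particular, the part of $Z$ outside the links from $i$ to $J$ has the same distribution for all $x$. Condition on one of its possible values. The resulting $L=M+1$ distributions on $\prod_{j\in J}\T_{\{i,j\}}$ satisfy the hypotheses of Lemma~\ref{lem:plotkin}. Since $L\ge\lfloor n/2\rfloor+1\ge|J|$, we get
\[
\sum_{j\in J}\frac1{|\T_{\{i,j\}}|}\le d-1+\frac{|J|}L\le d . \tag*{$\square$}
\]

\subsection{\bfseries Proof of Theorem \ref{thm:main}}
\label{app:main}

\noindent\emph{Lower bounds.}
Theorem~\ref{thm:lower}(a) gives $B_q\ge n(t+1)/2$ and $L_q\ge1$. These suffice when $n-t>n/8$. Otherwise, part (b) and the inequality of arithmetic and geometric means show that the links at each agent cost at least $\frac n2\log\frac n{2(n-t)}$ in total. Hence
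\[
B_q\ge\frac{n^2}4\log\frac n{2(n-t)}\ge\frac{n^2}8\log\frac{2n}{n-t},
\]
and $L_q\ge B_q/\binom n2$.

\medskip\noindent\emph{Upper bounds.}
The protocol of~\cite{GKC} on the complete network handles bounded $n$, so assume that $n$ is large. Recall that $m=O(\log n)$.

\emph{Case 1: $t\ge n/2$.} If $n-t\ge7m\sqrt n$, apply Theorem~\ref{thm:prot} with $N=n$. Otherwise $\log\frac{2n}{n-t}=\Omega(\log n)$, and the protocol of~\cite{GKC} on the complete network suffices. This proves both upper bounds in this case. Taking $t=\lceil n/2\rceil$ also gives $L_q=O(1)$ for every smaller $t$. It remains to show that $B_q=O(nt)$ for $t<n/2$.

\emph{Case 2: $98m^2\le t<n/2$.} Apply Theorem~\ref{thm:prot} with $N=2t$ and $h=t$.

\emph{Case 3: $t<98m^2$.} We use the theorem of~\cite{BGW} in the following form. If $N>2t$, then $N$ parties can evaluate a Boolean circuit with $O(N^2\log N)$ bits of communication per gate, input and output. The view of any $t$ passive parties can be simulated perfectly from their inputs and the output.

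Partition the agents into $\lceil n/g\rceil$ groups of size at most $g=(t+1)^5$. Put $m'=\lceil\log(g(q-1)+1)\rceil$ and $p'=2^{m'}$. Take a committee of $N=2t+16m'=O(t)$ agents. Lemma~\ref{lem:shares} applies with modulus $p'$, $d=N-t$ and $\gamma=2$, and gives shares of $O(1)$ bits.

Each agent $i$ draws $\sigma_i\sim\mu$, sends $\sigma_{ij}$ to committee member $j$, and announces
\[
y_i=s_i-\sum_jz_j\sigma_{ij}\bmod p' .
\]
For each group $F$, member $j$ forms $w_{jF}=\sum_{i\in F}z_j\sigma_{ij}\bmod p'$, and member $1$ also adds $\sum_{i\in F}y_i$ to its value. Then $\sum_jw_{jF}\bmod p'$ is the integer sum of the inputs in $F$. The committee uses~\cite{BGW} to compute
\[
\sum_F\Big(\sum_jw_{jF}\bmod p'\Big)=\sum_is_i ,
\]
and announces the result.

The inner sums take $O(\lceil n/g\rceil Nm')$ gates. A balanced tree of adders for the outer sum takes $O(\lceil n/g\rceil m')$ gates, because adders at height $l$ have width $m'+l$ and their number halves with each level. The evaluation therefore costs $O(\lceil n/g\rceil t^5)=O(n+t^5)=O(n)$ bits. The shares cost $O(nt)$ bits.

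By Lemma~\ref{lem:shares}, the $y_i$ of the honest agents are independent and uniform given the coalition's shares, whatever the inputs. The coalition's circuit inputs are functions of its view so far. The rest of its view can be simulated from these and the sum. So the protocol is $t$-private.

\medskip\noindent\emph{Removing the public channel.}
In Cases 1 and 2, add the effective inputs modulo $p$ along a spanning tree and send the result back down. In Case 3, send each $y_i$ to member $1$, who later sends the sum to everyone. All these messages are functions of data already treated as public. They take $O(n\log n+nt)$ bits, which is $O(nt)$ when $t\ge\log n$. \hfill$\square$

\subsection{\bfseries Proof of Theorem \ref{thm:exact}}
\label{app:exact}

Put $Q=q-1$.

\medskip\noindent\emph{Upper bound.}
Use \eqref{eq:mask} with $p=(n-1)Q+1$. For each link $\{i,j\}$ with $i<j$, let $r_{ij}$ be independent and uniform, and let $r_{ji}=0$. Every agent except agent $1$ announces its effective input. Agent $1$ computes $a_1+\sum_{i\ne1}\tilde s_i\bmod p$, which is the integer $\sum_{i\ne1}s_i$. It adds $s_1$ and announces the total.

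If $\H$ induces a connected graph, then any nonconstant $c\in\Z_p^\H$ differs across some link inside $\H$. By \eqref{eq:char}, that link makes the expectation in Lemma~\ref{lem:fourier} vanish. The public transcript is a function of $\tilde s$ and the total, so the protocol is $\C$-private.

\medskip\noindent\emph{Lower bound.}
We use runs and gluing as in Appendix~\ref{app:lower}, and start from an input with total $Q$. For a link $\{i,j\}$, the coalition $\V\setminus\{i,j\}$ is not a vertex cut, and it sees every other link. So in any run with total $Q$ and $s_i>0$, we can move one unit from $i$ to $j$ and obtain a run whose transcript differs only on $\{i,j\}$. Call this a \emph{move}.

Fix a link $e$. Since $\G$ is $2$-connected, its vertices can be renumbered so that $e=\{1,n\}$ and every other vertex has both a smaller and a larger neighbor~\cite{LEC}. For each $1<v<n$ there is then an increasing path from $1$ to $n$ through $v$, and this path avoids $e$.

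\emph{Trip $v$} carries all $Q$ units along this path, one link at a time. A \emph{return} carries them from $n$ to $1$ across $e$. Start from a run with all units at $n$, and perform
\[
\text{return, trip }n-1,\text{ return, trip }n-2,\ \dots,\text{ trip }2,\text{ return}.
\]
Measure time by the number of moves made. There are $(n-1)Q$ moves across $e$. Let $\alpha_y$ be the transcript of $e$ after $y$ of them. We show that $\alpha_0,\dots,\alpha_{(n-1)Q}$ are distinct.

Let $t_n=0$, and let $t_1$ be the final time. For $1<v<n$, let $t_v$ be the time during trip $v$ when all units are at $v$. Thus $t_n<t_{n-1}<\dots<t_1$.

A link $\{v,w\}\ne e$ with $v<w$ is not used between times $t_w$ and $t_v$. Indeed, returns use only $e$. What remains of trip $w$ uses only vertices that are at least $w$. The first part of trip $v$ uses only vertices that are at most $v$. Every trip in between follows an increasing path through a vertex strictly between $v$ and $w$, and such a path cannot contain $\{v,w\}$.

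Suppose that $\alpha_y=\alpha_{y'}$ with $y<y'$. Let $x<x'$ be the times just after the $y$th and $y'$th moves across $e$, with $x=0$ if $y=0$. Let $t'_v$ be the point of $[x,x']$ nearest to $t_v$, so that $t'_n=x$ and $t'_1=x'$. Give each agent $v$ its local data from the run at time $t'_v$.

These data are consistent. The public transcript never changes. The two ends of $e$ agree by assumption. Any other link $\{v,w\}$ with $v<w$ is unused between $t'_w$ and $t'_v$, because that interval is either a single point or contained in $[t_w,t_v]$. By gluing, the data form a run.

The input of agent $v$ in this run is its initial input plus its net inflow up to time $t'_v$. When these inputs are added, the flows on every link other than $e$ cancel. Link $e$ contributes $y'$ at agent $1$ and $-y$ at agent $n$. The total is $Q+y'-y$, while the public transcript announces $Q$. This contradiction proves the bound.

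Finally, for $t=n-2$, Theorem~\ref{thm:lower}(a) forces the network to be complete. The lower bound above uses only coalitions of size $n-2$, and a complete graph has no vertex cuts. This gives the formula for $B_q(n,n-2)$. \hfill$\square$

\end{document}
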